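\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\w}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\pe}{\mathrel{+}=}
\newcommand{\me}{\mathrel{-}=}

\begin{document}
\title{In-Place Scan in the Tensor Core Unit Model: Beating Two Sweeps over Abelian Groups}
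\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{In-Place Scan in the TCU Model}
\institute{}
\maketitle

\begin{abstract}
The scan algorithm of Zouzias and McColl overwrites $n$ cells with their prefix sums in about $2\log_s n$ rounds, each acting on disjoint groups of at most $s$ cells. We ask whether the factor two is needed when there are no other cells. It is needed if the program must work for every associative operator, and there we find the exact optimal depth. It is not needed over abelian groups. For fixed $s$, their two matrices and the inverses give depth $4\log n/\log(s\lambda_s^2)+\OO(\sqrt{\log n})$, where $\lambda_s=1/(2\sin\frac{\pi}{4s+2})$. Over the rationals, arbitrary invertible matrices give $(\frac43+o(1))\log_s n$. For adding the scan of one vector into another, we determine the optimal leading terms in these two settings: $\log_{\lambda_s}n$ and $\log_s n$. The case $s=2$ lowers the depth of the ancilla-free CNOT ladder from about $2\log_2 n$ to less than $1.675\log_2 n$ for large $n$. A gap remains to the lower bound $1.44\log_2 n-\OO(1)$.
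\end{abstract}

\section{Introduction}\label{sec:intro}

Work-efficient algorithms for prefix sum (scan) usually make two sweeps, one up a tree and one back down~\cite{BK,LF}. Zouzias and McColl~\cite{ZM} brought this scheme to the Tensor Core Unit (TCU) model~\cite{CSV}, where one step multiplies two $s\times s$ matrices. Their algorithm \textsc{MatMulScan} has depth $2k-1$ for $n=s^k$ and needs only two left operands. One is $\mL_s$, which has ones on and below the diagonal. The other is $\mB_s$, which has ones on the diagonal and in the first column. All remaining entries are zero.

\textsc{MatMulScan} has a further property: every product is scattered back to the very cells from which it was gathered. It never keeps a spare copy of a value, and it never reads a cell twice in one round. We ask whether the second sweep is the price of this property.

To make the question precise, define an \emph{in-place program} to be a fixed sequence of rounds acting on the input cells alone. A round selects disjoint ordered tuples of at most $s$ cells and overwrites each tuple with a function of that tuple, called a \emph{gate}. The \emph{depth} is the number of rounds. We consider three kinds of gates.
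\begin{itemize}
\item \emph{Associative gates} output arbitrary products of their inputs. The program has to be correct in every semigroup.
\item \emph{Standard gates} multiply by $\mL_r^{\pm1}$ or $\mB_r^{\pm1}$ with $r\le s$. The values lie in a nonzero abelian group, such as the integers modulo $2^{32}$.
\item \emph{General gates} multiply by any invertible rational matrix of size at most $s$. The values are rational.
\end{itemize}
\textsc{MatMulScan} is a program of all three kinds. A TCU executes $s$ standard gates of one type as the zero-padded columns of a single product, so a round with $g$ such gates takes at most $g/s+4$ independent multiplications. As in~\cite{ZM}, gathering and scattering are free. For $s=2$ and values modulo two, programs with standard gates are exactly the CNOT circuits without ancillas. Scan is then the \emph{CNOT ladder}, a component of quantum adders~\cite{RV}.

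Our main contribution is that two sweeps can be beaten in place. We first treat the \emph{accumulating scan} $(\x,\y)\mapsto(\x,\y+\mL_n\x)$, and find the optimal leading term of its depth for standard and for general gates (Theorem~\ref{thm:add}). From it we derive a scan $\x\mapsto\mL_n\x$ whose depth has a smaller leading constant than that of \textsc{MatMulScan}, for every $s\ge2$ and with asymptotically the same number of multiplications (Theorem~\ref{thm:scan}). We do not prove that this second constant is optimal. With associative gates, by contrast, \textsc{MatMulScan} cannot be improved by even one round when $n=s^k$ (Theorem~\ref{thm:assoc}).

We end the section with notation. The integer $s\ge2$ is fixed, and hidden constants may depend on it. We write
\[
\lambda=\lambda_s=\frac{1}{2\sin(\pi/(4s+2))},
\]
so $\lambda_2$ is the golden ratio. A \emph{track} is an ordered list of $N$ cells, and $\mZ$ is the $N\times N$ matrix with $(\mZ\x)_1=0$ and $(\mZ\x)_i=x_{i-1}$ for $i>1$. Thus $\mZ^N=0$ and $\mL_N=(\mI-\mZ)^{-1}$. Let $\mS_K(\mY)=\mI+\mY+\dots+\mY^{K-1}$, with $\mS_0=0$. For distinct tracks $\va$ and $\vb$, each of the updates $\va\pe\mZ^i\vb$ and $\va\me\mZ^i\vb$ takes one round of gates $\mL_2^{\pm1}$. We identify a linear program with its matrix. Its inverse is a program of the same depth.

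\section{AddScan: In-Place Scan in the TCU Model}\label{sec:alg}

We begin with the accumulating scan for lengths $N=K^{2p}$, where $K\ge2$ and $p\ge1$. For now the program may \emph{borrow} extra tracks. Their contents are arbitrary and must be restored. Expanding exponents in base $K$ gives $\mL_N=\prod_{j<2p}\mS_K(\mZ^{K^j})$. We separate the even digits from the odd ones:
\begin{equation}\label{eq:split}
\mL_N=\mA(\mZ^K)\,\mA(\mZ),\qquad\text{where}\quad
\mA(\mY)=\prod_{i=0}^{p-1}\mS_K\bigl(\mY^{K^{2i}}\bigr).
\end{equation}
The procedure \textsc{AddScan} of Algorithm~\ref{alg:add} handles one factor on the side of $\x$ and, at the same time, the other on the side of $\y$. For this it needs a procedure, \textsc{Wave}, that multiplies by $\mA(\mY)$ and leaves nothing else behind, not even its input. Erasing intermediate values afterwards would cost a second sweep, so \textsc{Wave} erases them as it goes. The alternation in~\eqref{eq:split} allows this: each value can be recomputed from a \emph{later} one by a factor of the other parity.

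Let $\mY\in\{\mZ,\mZ^K\}$. Put $\mG_j=\mI-\mY^{K^j}$ for $0\le j\le2p+1$, and extend this sequence to all integers with period $2p+2$. These matrices commute and are invertible over the integers, and $\mG_{-2}=\mG_{-1}=\mI$. Put $\mF_j=\mG_{j+1}\mG_j^{-1}$. Then
\[
\mF_j=\mS_K\bigl(\mY^{K^j}\bigr)\quad(0\le j\le2p),\qquad \mF_{2p+1}=\mI-\mY .
\]
Since $\mF_{2p}=\mI$, we have $\mA(\mY)=\mF_0\mF_2\cdots\mF_{2p}$. \textsc{Wave} acts on tracks $\uu_{i,t}$, where $i$ is taken modulo $p+1$ and the \emph{level} $t$ runs from $0$ to $p$. The scheduling of its loop into rounds is given in the proof of Lemma~\ref{lem:wave}.

The \emph{mirror} of a program is obtained by reversing the order of its rounds, transposing every gate, and reversing the order of the cells in every track. In the standard case \textsc{Wave} will use only the gates $\mL_r^{\pm1}$. Its mirror is then legal, because $\mL_r^{\top}$ is $\mL_r$ on the reversed tuple.

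\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{AddScan}{$\x,\y$}\Comment{$\y\pe\mL_N\x$}
\State $\mU\gets$ mirror of \textsc{Wave}$(\mZ)$, with $\x$ as its track $\uu_{0,p}$
\State $\mV\gets$ \textsc{Wave}$(\mZ^K)$ on other tracks, with $\y$ as its track $\uu_{0,p}$
\State Run $\mU$ and $\mV^{-1}$ in parallel\label{ln:open}
\State Add track $\uu_{0,0}$ of $\mU$ to track $\uu_{0,0}$ of $\mV$\label{ln:add}
\State Run $\mU^{-1}$ and $\mV$ in parallel\label{ln:close}
\EndProcedure
\Procedure{Wave}{$\mY$}
\State $\uu_{i,0}\pe\mG_{2i-1}\uu_{0,0}$ for $i=1,\dots,p$\label{ln:first}
\For{$t=0,\dots,p$, and for all $i$ in parallel}
\State If $t<p$: $\uu_{i,t+1}\pe\mF_{2i+2t}\,\uu_{i,t}$\Comment{Create level $t+1$}
\State If $t>0$: $\uu_{i+1,t-1}\me\mF_{2i-1}\,\uu_{i,t}$\Comment{Erase level $t-1$}
\EndFor
\State $\uu_{i,p}\me\mG_{2i-2}\uu_{0,p}$ for $i=1,\dots,p$\label{ln:last}
\EndProcedure
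\end{algorithmic}
\caption{Accumulating Scan with Borrowed Tracks}\label{alg:add}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}

We first need to multiply by one factor $\mS_K$, a sliding-window sum. Say that a kind of gates has \emph{$(K,\tau,\omega)$-windows} if the following holds whenever $N$ and $a$ are powers of $K$, including $a=1$. Some program of depth at most $\tau$ on at most $\omega$ tracks, started with $\vb$ on an input track and zeros elsewhere, ends with $\mS_K(\mZ^a)\vb$ on an output track. Its other tracks may end with anything. We always take $K,\tau,\omega\ge2$. Then such a program also exists for $\mI-\mZ^a$, and hence for every $\mF_j$.

\begin{lemma}\label{lem:window}
\textup{(a)} The spectral norm of $\mL_s$ is $\lambda$. For every $\tau\ge2$, the gates $\mL_r$ with $r\le s$ have $(K,\tau,s)$-windows for some $K=\Theta(\lambda^\tau)$.
\textup{(b)} For every $k\ge2$, general gates have $(s^k,\,k+\OO(\log k),\,\OO(k))$-windows.
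\end{lemma}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:general}. Let $\mY=\mZ^a$. We maintain tracks $\w_i=\mS_{m_i}(\mY)\vb$ for $i=1,\dots,s$, starting from $\bm m=(1,0,\dots,0)$. In one round, put $\mu_i=m_1+\dots+m_i$. For every integer $q$, apply a gate $\mL_r$ to those of the cells
\[
\w_1[q+a\mu_1],\ \dots,\ \w_s[q+a\mu_s]
\]
that exist. These tuples are disjoint. The positions in a tuple are nondecreasing, so a missing cell that precedes an existing one lies before the start of its track. The new content of $\w_i$ is therefore
\[
\sum_{j\le i}\mY^{\mu_i-\mu_j}\mS_{m_j}(\mY)\vb=\mS_{\mu_i}(\mY)\vb .
\]
Now number the tracks in reverse. The round has replaced $\bm m$ by $\mM\bm m$, where $M_{ij}=1$ if $i+j\le s+1$ and $M_{ij}=0$ otherwise. After $\tau$ rounds the first track holds a window sum of length $K=(\mM^\tau)_{11}$.

Let $\theta=\pi/(4s+2)$ and $v_j=\cos((2j-1)\theta)>0$. Then
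\[
(\mM\bm v)_i=\frac{\sin(2(s+1-i)\theta)}{2\sin\theta}=\lambda v_i .
\]
All entries of $\mM^2$ are positive. By the Perron--Frobenius theorem, $\lambda$ is the spectral radius of $\mM$ and $K=\Theta(\lambda^\tau)$. Finally, $\mM$ is symmetric and equals $\mL_s$ with its rows reversed, so $\|\mL_s\|=\lambda$.\qed
\end{proof}

\begin{lemma}\label{lem:wave}
Given $(K,\tau,\omega)$-windows, \textsc{Wave}$(\mY)$ can be scheduled in depth $p\tau+\OO(p+\tau)$ on $\OO(p^2\omega)$ tracks so that the following holds. If it starts with $\x$ on $\uu_{0,0}$ and zeros elsewhere, it ends with $\mA(\mY)\x$ on $\uu_{0,p}$ and zeros elsewhere.
\end{lemma}

\begin{proof}
For $0\le t\le p$, let $\mR_{i,t}=\mG_{2i-1}\prod_{j=0}^{t-1}\mF_{2i+2j}$. We have
\begin{align}
\mR_{i,0}&=\mG_{2i-1}, & \mR_{i,t+1}&=\mF_{2i+2t}\mR_{i,t}\quad(t<p),\label{eq:create}\\
\mR_{i,p}&=\mG_{2i-2}\,\mA(\mY), & \mR_{i+1,t-1}&=\mF_{2i-1}\mR_{i,t}\quad(t>0).\label{eq:erase}
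\end{align}
Line~\eqref{eq:create} is the definition. The product in $\mR_{i,p}$ contains every even-indexed factor except $\mF_{2i-2}=\mG_{2i-1}\mG_{2i-2}^{-1}$, which gives the first identity in~\eqref{eq:erase}. The second follows from $\mG_{2i-1}\mF_{2i-1}\mF_{2i}=\mG_{2i+1}$. In particular, $\mR_{0,0}=\mI$ and $\mR_{0,p}=\mA(\mY)$.

After Line~\ref{ln:first} we have $\uu_{i,0}=\mR_{i,0}\x$ for all $i$. By induction, iteration $t$ finds $\uu_{i,t}=\mR_{i,t}\x$. It creates level $t+1$ by~\eqref{eq:create} and sets level $t-1$ to zero by~\eqref{eq:erase}. After the loop only level $p$ remains, and Line~\ref{ln:last} erases all of it except $\uu_{0,p}=\mA(\mY)\x$.

It remains to schedule the loop. Give each update $\va\pe\mF_j\vb$ or $\va\me\mF_j\vb$ its own $\omega$ tracks, and perform it in five stages:
\begin{enumerate}
\item \emph{load}: add $\vb$ to the input track;
\item run the window program for $\mF_j$;
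\item \emph{deliver}: add the output track to $\va$, or subtract it;
\item run the inverse of the window program;
\item \emph{unload}: subtract $\vb$ from the input track.
\end{enumerate}
The private tracks return to zero provided that $\vb$ does not change between loading and unloading.

Place checkpoints $0,1,\dots,p+2$, with $\tau$ rounds between consecutive ones for stages 2 and 4. At checkpoint $c$, first unload iteration $c-2$, then deliver iteration $c-1$, then load iteration $c$, skipping iterations that do not exist. This takes at most five rounds, because in one iteration each source serves at most two updates and all targets are distinct. Within the loop, level $t$ is written only by the deliveries at checkpoints $t$ and $t+2$. Iteration $t$ loads after the former and unloads before the latter. Hence it reads the intended value both times.

Lines~\ref{ln:first} and~\ref{ln:last} take at most $2p$ rounds each. The total depth is at most $(p+2)\tau+5(p+3)+4p$.\qed
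\end{proof}

Lemma~\ref{lem:wave} assumes that most tracks start at zero. The next lemma makes no such assumption.

\begin{lemma}\label{lem:add}
Given the windows of Lemma~\ref{lem:window}, \textsc{AddScan} maps $(\x,\y)$ to $(\x,\y+\mL_N\x)$ in depth $2p\tau+\OO(p+\tau)$. It borrows $\OO(p^2\omega)$ tracks and restores them, whatever they contain.
\end{lemma}

\begin{proof}
Let $\mE_0$ and $\mE_p$ be the matrices that place a vector on $\uu_{0,0}$ and on $\uu_{0,p}$, with zeros on all other tracks. Lemma~\ref{lem:wave} is a matrix identity. Applied to $\mV$, and in mirrored form to $\mU$, it reads
\[
\mV\mE_0=\mE_p\,\mA(\mZ^K),\qquad \mE_0^{\top}\mU=\mA(\mZ)\,\mE_p^{\top}.
\]
Here we used that reversing a track turns $\mZ^\top$ into $\mZ$.

By the second identity, track $\uu_{0,0}$ of $\mU$ holds $\mA(\mZ)\x$ after Line~\ref{ln:open}, regardless of the borrowed contents. Line~\ref{ln:add} does not change the tracks of $\mU$, so Line~\ref{ln:close} restores them. Let $\bm v$ be the initial content of all the tracks of $\mV$. Their final content is
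\[
\mV\bigl(\mV^{-1}\bm v+\mE_0\mA(\mZ)\x\bigr)=\bm v+\mE_p\,\mA(\mZ^K)\mA(\mZ)\x=\bm v+\mE_p\mL_N\x .
\]
The depth is one more than twice the bound of Lemma~\ref{lem:wave}.\qed
\end{proof}

\subsection{Extend Algorithm~\ref{alg:add} to Any Length, with No Extra Cells}\label{sec:length}

A few levels of \textsc{MatMulScan} both adjust the length and supply cells to borrow. One \emph{sweep level} splits $m$ cells into $m'$ consecutive nonempty blocks of size at most $s$, for any chosen $m'$ with $\lceil m/s\rceil\le m'\le m$. An up-sweep round scans each block. Then the $m'$ block ends are scanned by some inner program. Finally, a down-sweep round uses gates $\mB_r$ to add each block end to all cells of the next block except its end. This scans the $m$ cells with at most $2m'$ gates outside the inner program. Nesting such levels gives, for every $1\le N\le n$,
\begin{equation}\label{eq:sweep}
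\mL_n=\mQ\,(\mL_N\oplus\mI)\,\mP ,
\end{equation}
where $\mP$ and $\mQ$ have depth $\lceil\log_s(n/N)\rceil$ and $\mL_N$ acts on a subset of the cells.

\begin{theorem}\label{thm:add}
Fix $s\ge2$. The map $(\x,\y)\mapsto(\x,\y+\mL_n\x)$ has an in-place program on its $2n$ cells of depth at most
\begin{itemize}
\item $\log_{\lambda}n+\OO(\sqrt{\log n})$ with standard gates;
\item $\log_s n+\OO(\sqrt{\log n}\,\log\log n)$ with general gates.
\end{itemize}
Every in-place program for this map, or for $\x\mapsto\mL_n\x$, has depth at least $\log_\lambda\frac{n+1}{2}$ with standard gates and at least $\log_s n$ with general gates.
\end{theorem}

\begin{proof}
For the upper bounds we may assume that $n$ is large. Apply Lemma~\ref{lem:window} with $\tau$ in part (a), or $k$ in part (b), equal to $\lceil\sqrt{\log n}\rceil$. In both cases $\log K=\Theta(\sqrt{\log n})$. Let $p$ be the largest integer with $K^{2p+1}\le n$, and let $N=K^{2p}$. Then $K\le n/N<K^3$, and $p$, $\tau$ and $\omega$ are all $\OO(\sqrt{\log n})$.

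Take $\mP$ and $\mQ$ from~\eqref{eq:sweep}. Run $\mP$ on $\x$ and $\mQ^{-1}$ on $\y$. Add $\mL_N\oplus\mI$ times the first vector to the second, using \textsc{AddScan} followed by one more round. Then run $\mP^{-1}$ and $\mQ$. The result is $(\x,\y+\mL_n\x)$. There are $2(n-N)\ge2(K-1)N$ cells for \textsc{AddScan} to borrow, and it needs only $\OO(p^2\omega N)$. The depth is $2p\tau+\OO(\sqrt{\log n})$. The bounds follow from $K^{2p}\le n$, since $\tau=\log_\lambda K+\OO(1)$ in the first case and $\tau=\log_sK+\OO(\log\log n)$ in the second.

Now consider any program of depth $d$ for either map. Some output depends on at least $n$ inputs, so $s^d\ge n$. If the gates are standard, take the integer matrix of each round and replace its entries by their absolute values. Each gate is then entrywise at most $\mL_r$, so each round has norm at most $\lambda$. The product of these nonnegative matrices has an entry at least one wherever an output depends on an input. It thus has an $n\times n$ submatrix that is entrywise at least $\mL_n$. Summing the entries of this submatrix gives $n(n+1)/2\le n\lambda^d$.\qed
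\end{proof}

\subsection{Extend Algorithm~\ref{alg:add} to Overwrite Its Input}\label{sec:overwrite}

Adding or subtracting $\mL_n^{-1}\y$ takes two rounds, because $\mL_n^{-1}$ is bidiagonal. The updates
\[
\x\me\mL_n^{-1}\y,\qquad \y\pe\mL_n\x,\qquad \x\me\mL_n^{-1}\y
\]
turn $(\x,\y)$ into $(-\mL_n^{-1}\y,\mL_n\x)$. Follow them by $\x\pe\y$, $\y\me\x$ and $\x\pe\y$. We obtain the map
\begin{equation}\label{eq:pair}
(\x,\y)\longmapsto(\mL_n\x,\ \mL_n^{-1}\y)
\end{equation}
in seven rounds more than the bounds of Theorem~\ref{thm:add}. This scans $\x$ but damages $\y$. We repair the damage with a chain of ever shorter instances of~\eqref{eq:pair}, and hide the repair behind two shortened sweeps.

\begin{theorem}\label{thm:scan}
Fix $s\ge2$. The map $\x\mapsto\mL_n\x$ has an in-place program on its $n$ cells of depth at most
\begin{itemize}
\item $\dfrac{4\log n}{\log(s\lambda^2)}+\OO(\sqrt{\log n})$ with standard gates;
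\item $\frac43\log_s n+\OO(\sqrt{\log n}\,\log\log n)$ with general gates.
\end{itemize}
Both programs use at most $(2+o(1))\,n/(s(s-1))$ multiplications of $s\times s$ matrices.
\end{theorem}

\begin{proof}
Let $\rho=\lambda$ for standard gates and $\rho=s$ for general gates. Let $\varepsilon=\sqrt{\log n}$ and $\varepsilon=\sqrt{\log n}\,\log\log n$, respectively. Assume that $n$ is large, and put
\[
h=\Bigl\lceil\frac{\log n}{\log(s\rho^2)}\Bigr\rceil,\qquad N=\lceil n/s^h\rceil\le\rho^{2h}+1 .
\]
Then $N=\OO(n^{1-c})$ for a constant $c>0$. Use $h$ sweep levels, with lengths $\lceil n/s^i\rceil$, to reduce the problem to scanning a list $\y_0$ of $N$ cells.

Call a cell \emph{idle} if it is not a block end of the outermost level. The sweeps touch the $n-\lceil n/s\rceil$ idle cells only in their very first and very last rounds. Among these cells choose disjoint lists $\y_1,\dots,\y_k$, where $\y_j$ has length $\lceil N/s^j\rceil$ and $k=\lceil\log_sN\rceil$. They fit, since their total length is at most $N+k$.

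For $0\le j<k$, let $\Phi_j$ be one sweep level on $\y_j$ with $\lceil N/s^{j+1}\rceil$ blocks, whose inner program is~\eqref{eq:pair} applied to the block ends and to $\y_{j+1}$. Thus $\Phi_j$ applies a scan to $\y_j$ and an inverse scan to $\y_{j+1}$. By Theorem~\ref{thm:add}, all the $\Phi_j$ have depth at most some $T=2h+\OO(\varepsilon)$.

The $\Phi_j$ with even $j$ act on disjoint cells, so they form one program $\mC$ of depth at most $T$. Those with odd $j$ likewise form a program $\mD$, which touches only idle cells. In $\mD\mC$, each list $\y_j$ with $0<j<k$ receives one scan and one inverse scan, and $\y_k$ has length one. Hence $\mD\mC=\mL_N\oplus\mI$, with $\mL_N$ acting on $\y_0$.

Cut $\mD=\mD_2\mD_1$ into two programs of depth at most $\lceil T/2\rceil$. Since $\mD_2$ does not touch $\y_0$,
\[
\mD_1\mC\mD_2=\mD_2^{-1}(\mL_N\oplus\mI)\mD_2=\mL_N\oplus\mI .
\]
So running the up-sweep, $\mD_2$, $\mC$, $\mD_1$ and the down-sweep, in this order, computes the scan. The program $\mD_2$ shares no cell with the last $h-1$ rounds of the up-sweep and can run alongside them. Likewise $\mD_1$ runs alongside the first $h-1$ rounds of the down-sweep. The depth is at most
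\[
2+2\max\{h-1,\lceil T/2\rceil\}+T=4h+\OO(\varepsilon).
\]

The sweeps use at most $2n/(s-1)+2h$ gates, grouped $s$ to a multiplication within each round. The programs $\mC$ and $\mD$ act on $\OO(N)$ cells for $\OO(\log n)$ rounds, so they have $o(n)$ gates.\qed
\end{proof}

We have $\lambda=\|\mL_s\|\ge(s+1)/2>\sqrt s$. Both leading terms are therefore smaller than $2\log_sn$ for every $s\ge2$. Taking $s=2$ and values modulo two gives the following.

\begin{corollary}\label{cor:cnot}
With all-to-all connectivity and no ancillas, the minimum depth of a CNOT circuit for the prefix parities of $n$ bits lies between $1.44\log_2n-\OO(1)$ and $1.675\log_2n+\OO(1)$. The minimum depth for adding these parities into a second register of $n$ bits is $(1+o(1))\log_\varphi n$, where $\varphi$ is the golden ratio.
\end{corollary}

\subsection{Exact Depth for Arbitrary Associative Operators}\label{sec:assoc}

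The programs above use subtraction and commutativity. If only associativity is available, two sweeps are necessary, however many operations are performed.

\begin{theorem}\label{thm:assoc}
Let $s\ge2$ and $d\ge0$. An in-place scan of $n$ cells with associative gates and depth at most $d$ exists if and only if
\[
n\le n_d:=s^{\lfloor d/2\rfloor}+s^{\lceil d/2\rceil}-1 .
\]
In particular, for $n=s^k$ with $k\ge1$, the depth $2k-1$ of \textsc{MatMulScan} is optimal among such programs.
\end{theorem}

\begin{proof}
We have $n_0=1$, $n_1=s$ and $n_d=sn_{d-2}+s-1$. For the upper bound, one gate suffices if $n\le s$, and none is needed if $n=1$. Otherwise form $\lfloor n/s\rfloor\le n_{d-2}$ full blocks and a remainder of fewer than $s$ cells. Use a sweep level in which the remainder takes no part in the inner scan, and the last down-sweep gate covers the whole remainder. Induction on $d$ gives the program.

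For the lower bound, run a program of depth $d$ on the letters $x_1,\dots,x_n$ of the free semigroup. Every output is a product of the $n$ words stored after round $t$. The letter-count vectors of the outputs are linearly independent, so each stored word is used in some output. Each therefore has the form $x_{i+1}\cdots x_j$. Output $j$ ends in $x_j$, so some stored word ends in $x_j$, and by counting exactly one does. Call it \emph{word $j$}, and call $i$ the \emph{parent} of $j$ at time $t$. This defines a tree on $\{0,\dots,n\}$ with root $0$. The only factorization of output $j$ into stored words follows the path from $j$ to the root. Every word has length at most $s^t$.

Word $j$ at time $t+1$ is the product of the first few words on the old path from $j$, and these words all entered one gate. (An unused cell counts as a gate of size one.) Hence each new path to the root arises from the old path by deleting inner vertices. A vertex can be deleted only if its word shares a gate with the word of its child on that path.

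Let $k=\lfloor d/2\rfloor$. We may assume $s^k\le n$. We claim that at each time $t\le k$, some vertex $v_t\ge s^k-s^t+1$ lies on the paths from all $j\ge s^k$ to the root. At time $0$, take $v_0=s^k$. If no child of $v_t$ shares a gate with $v_t$ in round $t+1$, take $v_{t+1}=v_t$. Otherwise, walk from $v_t$ towards the root. Let $v_{t+1}$ be the first vertex that is the root or whose word is outside this gate. It is deleted from none of these paths. The gate also holds a child of $v_t$, so the walk passes at most $s-1$ words. Thus $v_{t+1}\ge v_t-(s-1)s^t$, which proves the claim.

In particular $v_k\ge1$. The cell holding word $v_k$ at time $k$ must therefore influence the $n-s^k+1$ outputs $j\ge s^k$. In the remaining rounds it can influence at most $s^{d-k}$ cells, so $n\le n_d$. The last assertion of the theorem holds because $n_{2k-2}=2s^{k-1}-1<s^k$ for all $k\ge1$.\qed
\end{proof}

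\subsection{Discussion}\label{sec:discussion}

Of the two matrices of \textsc{MatMulScan}, the broadcast looks the simpler. At full size and in place, it is the deeper one. Take a program of depth $d$ for $\mB_n$, with standard gates over a nonzero ring or with general gates, and cut it in the middle as $\mB_n=\mC_2\mC_1$. Then
\[
\mC_2-\mC_1^{-1}=(\mB_n-\mI)\,\mC_1^{-1}.
\]
The right side contains $n-1$ copies of the nonzero first row of $\mC_1^{-1}$, so one of its columns has $n-1$ nonzero entries. A column of the left side has at most $s^{\lceil d/2\rceil}+s^{\lfloor d/2\rfloor}$. Hence $d\ge2\log_sn-\OO(1)$, even with subtraction. By Theorem~\ref{thm:scan}, for large $n$ it takes fewer rounds to scan a vector in place than to add its first entry to all the others.

Our improvements are asymptotic. The lower-order terms are large, and we make no claim of a speedup at practical sizes. The programs also need exact arithmetic, since borrowed cells are restored by cancellation. With standard gates, wrap-around integer arithmetic is exact in this sense. Floating-point arithmetic is not.

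\section{Related work}\label{sec:related}

\begin{table}[ht]
\centering
\begin{tabular}{lllccl}
\toprule
\textbf{Method} & \textbf{Task} & \textbf{Gates} & \textbf{Depth} & $s=2$ & \textbf{Comments}\\
\midrule
CNOT ladder~\cite{RV} & scan & CNOT & $2\log_2n$ & $2$ & \\
\textsc{MatMulScan}~\cite{ZM} & scan & associative & $2\log_sn$ & $2$ & optimal (Thm.~\ref{thm:assoc})\\
\midrule
Theorem~\ref{thm:scan} & scan & standard & $4\log_{s\lambda^2}n$ & $1.675$ & lower bound $\log_\lambda n$\\
Theorem~\ref{thm:scan} & scan & general & $\frac43\log_sn$ & $1.333$ & lower bound $\log_s n$\\
Theorem~\ref{thm:add} & accumulate & standard & $\log_\lambda n$ & $1.440$ & optimal\\
Theorem~\ref{thm:add} & accumulate & general & $\log_sn$ & $1$ & optimal\\
\bottomrule
\end{tabular}
\caption{Leading terms of the depth of in-place programs. The column $s=2$ gives the rounded coefficient of $\log_2n$.}\label{tab:compare}
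\end{table}

Scans on tensor cores go back to Dakkak et al.~\cite{Dakkak}. The closest works to ours are~\cite{ZM} and the ancilla-free CNOT ladder of Remaud and Vandaele~\cite{RV}; see Table~\ref{tab:compare}. The latter has depth $\lfloor\log_2n\rfloor+\lfloor\log_2(2n/3)\rfloor$, stated there for the inverse map. It is the smallest earlier depth that we know for this problem. Cleve, Ding and Schaeffer~\cite{CDS} obtain constant depth in place, in a model where overlapping gates may share a round if they commute. Goodrich and Sridhar~\cite{GS} study in-place prefix sums on the PRAM, with span $\OO(\log n)$.

The classical prefix circuits of depth $\lceil\log_2n\rceil$~\cite{KS,LF} use a value in several operations of one round, so they are not in place in our sense. Among circuits that meet Snir's size--depth bound~\cite{Snir} with equality, the least depth is $\log_\varphi n-\OO(1)$ for unbounded fan-out~\cite{ZCG}. Sergeev~\cite{Sergeev} determines it up to an additive constant for each fan-out bound. For fan-out two, the exact value recalled in~\cite{Sergeev} agrees with Theorem~\ref{thm:assoc} at $s=2$. Those lower bounds restrict the number of operations, whereas ours restricts the number of cells.

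Several of our tools are known. The product formula for $\mL_N$ underlies the Kogge--Stone circuit~\cite{KS}. For $s=2$, the Fibonacci growth in Lemma~\ref{lem:window}(a) and the norm argument in Theorem~\ref{thm:add} come from one-way gossiping~\cite{ES,EM}. The five-stage update is Bennett's uncomputation~\cite{Bennett}, and computing with registers of arbitrary content appears in~\cite{BC}. The passage to~\eqref{eq:pair} is Whitehead's lemma, also used in~\cite{CDS}. The chain $\Phi_j$ is a finite form of the Eilenberg swindle. The interpolation in the appendix is the usual way to make an approximate algebraic algorithm exact~\cite{Bini}. To our knowledge, the self-erasing procedure \textsc{Wave} and the depth bounds derived from it are new.

\section{Conclusion \& Future Work}\label{sec:conclusion}

The two sweeps of \textsc{MatMulScan} are optimal in place for arbitrary associative operators, and they are not optimal over abelian groups. For the accumulating scan we determined the leading term of the depth. For the overwriting scan a gap remains: with general gates the coefficient of $\log_sn$ lies between $1$ and $4/3$, and for CNOT circuits the coefficient of $\log_2n$ lies between $1.44$ and $1.675$. By~\eqref{eq:pair}, a larger lower bound on either coefficient would have to distinguish $\mL_n$ from $\mL_n\oplus\mL_n^{-1}$. We also leave open the intermediate cases of commutative semigroups and of nonabelian groups.

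\appendix
\section{Appendix}

\subsection{Windows with General Gates}\label{app:general}

We prove Lemma~\ref{lem:window}(b). The all-ones matrix $\bm J_s$ would lengthen a window by a factor $s$ in each round, but it is singular and so is not a gate. We run the invertible gates $\bm J_s+c\mI$ for several positive $c$ in parallel and extrapolate to $c=0$.

\paragraph{Setup.}
Let $K=s^k$. If $a\ge N$, then $\mS_K(\mZ^a)=\mI$ and there is nothing to do. Otherwise $Ka\le N$, since $a$ and $N$ are powers of $K$. Call two tracks joined into a cyclic list of $2N$ cells a \emph{loop}. Let $\widehat\mY$ be the cyclic shift of a loop by $a$ positions, and let $\widehat\vb$ be $\vb$ followed by $N$ zeros. As $(K-1)a<N$, the first half of $\mS_K(\widehat\mY)\widehat\vb$ is $\mS_K(\mZ^a)\vb$. For each $c=1,\dots,k+1$, take a group of $s$ loops, numbered $0,\dots,s-1$. Copy $\widehat\vb$ to all loops by repeated doubling, in $\OO(\log k)$ rounds.

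\paragraph{Main rounds.}
For $t=0,\dots,k-1$, do the following in every group. Renumber the cells of loop $i$ cyclically so that its content is multiplied by $\widehat\mY^{is^t}$. This moves no data. Then apply $\bm J_s+c\mI$ to each tuple of $s$ cells with equal numbers. After these $k$ rounds, loop $0$ of group $c$ holds $\bm\Pi(c)\widehat\vb$, where $\bm\Pi$ is a matrix polynomial of degree at most $k$ that is the same for all groups. If $c$ were zero, the loops of a group would have equal contents after every round. Hence
\[
\bm\Pi(0)=\prod_{t=0}^{k-1}\mS_s\bigl(\widehat\mY^{s^t}\bigr)=\mS_K(\widehat\mY).
\]

\paragraph{Extrapolation.}
The $(k+1)$-st finite difference of $\bm\Pi$ vanishes, so
\[
\bm\Pi(0)=\sum_{c=1}^{k+1}(-1)^{c+1}\binom{k+1}{c}\bm\Pi(c).
\]
One round scales loop $0$ of each group by its nonzero coefficient. A binary tree of additions then collects the sum in one loop, in $\OO(\log k)$ rounds. The first half of that loop is the output track. The program has depth $k+\OO(\log k)$ and uses $\OO(k)$ tracks.\qed

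\end{document}
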